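# Concept Erasure with Unrestricted but Learnable Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn an edit of the data that hides a concept from a class of probes at the smallest possible cost. The cost is any bounded function, and the learner competes with all edits. We show that the sample complexity is $\Theta((d+\log(1/\delta))/\varepsilon^2)$, where $d$ is the VC dimension of the probes. Neither the dimension of the data nor the complexity of the optimal edit appears. In contrast, deterministic edits admit no such bound, even when $d=1$. Our edit draws a random half of the training sample, adds the point to be edited, solves the empirical problem on this batch, and treats the point as the solution prescribes. When the concept is hidden at edit time but belongs to a class of VC dimension $k$, only $\Theta(k/\varepsilon)$ of the examples need labels. The same procedure determines the sample complexity of learning one adversarial attack that transfers to every classifier in a VC class. When a perfect attack exists, this is $\Theta(d\log(1/\varepsilon)/\varepsilon)$ at constant confidence, a logarithmic factor more than learning to classify.

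## 1 Introduction

Many procedures change data so that a class of models can no longer read something from it. Concept erasure edits a representation so that no probe recovers an attribute. A transferable attack edits an input so that no accurate classifier recovers its label. In both cases the edit should be small, and it is learned from a sample and applied to new points. The best edit solves a transport problem and can be far more complex than any model it defeats. *Must the learner pay for the complexity of the edit, or only for the complexity of the models?*

Let $X$ be a representation and $Z\in[0,1]$ a concept. An edit $K$ is a possibly randomized rule that turns $(X,Z)$ into a new representation $X'$. Given a cost $c(x,x')\in[0,1]$ and a class $\mathcal H$ of $\{0,1\}$-valued probes, define

$$
\operatorname{cost}(K)=\mathbb E\,c(X,X'),\qquad 
\operatorname{leak}(K)=\sup_{h\in\mathcal H}\bigl|\operatorname{Cov}(h(X'),Z)\bigr|.
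$$

The benchmark at leakage level $\tau\ge0$ is

$$
\kappa(\tau)=\inf\{\operatorname{cost}(K):\operatorname{leak}(K)\le\tau\},
$$

where the infimum runs over all edits. From $n$ examples we want an edit $\widehat K$ such that, with probability $1-\delta$,

$$
\operatorname{cost}(\widehat K)\le\kappa(\tau)+\varepsilon,\qquad \operatorname{leak}(\widehat K)\le\tau+\varepsilon. \tag{1}
$$

The probe may be chosen after seeing both $\widehat K$ and its training sample.

Each standard route to (1) pays for more than the VC dimension $d$ of $\mathcal H$. Uniform convergence pays for a class of edits. Estimating a transport map pays exponentially in the dimension. Online dual methods pay for the Littlestone dimension of $\mathcal H$, which is infinite already for thresholds on the line. To our knowledge, it was not known whether finite VC dimension suffices at any rate.

**An edit that generalizes.** Let $n=2m-1$. To edit a new point, we put it in a batch with $m-1$ randomly chosen training points, solve the empirical problem on the batch, and output what the solution assigns to the new point.

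The reason this works is a double count. Consider all pairs made of a batch of $m$ training points and one of its members. If we group the pairs by batch, we see solutions of the empirical problem, and these pass every probe. If we group them by the other $m-1$ members, we see a fixed edit applied to $m$ points it has never seen. For a fixed edit, uniform convergence involves only the probes. The two groupings have the same average, so the edit passes every probe in the population.

**The sample complexity of erasure.** We show that (1) is achievable with

$$
n=O\!\left(\frac{d+\log(1/\delta)}{\varepsilon^2}\right),
$$

and that this is necessary for every probe class with $d\ge3$ (Theorem 6.1). If the edit cannot see $Z$, some assumption on the concept is unavoidable. When $Z=g(X)$ with $g$ in a class of VC dimension $k$, the same number of unlabeled examples suffices, together with $O((k+\log(1/\delta))/\varepsilon)$ labels. The dependence on $k$ and $\varepsilon$ is optimal (Theorem 6.2).

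**Transferable attacks.** For arbitrary perturbation sets, $\Theta((d+\log(1/\delta))/\varepsilon^2)$ examples are needed to learn a near-optimal attack against a whole class, with no access to the target (Theorem 7.1). If the two label classes can be transported into each other within the perturbation budget, the rate improves to $\Theta(d\log(1/\varepsilon)/\varepsilon)$ (Theorem 7.2).

These results concern sample size. We do not claim that the empirical problem can be solved efficiently in high dimension.

**Organization.** Section 2 gives an example and Section 3 reviews related work. Section 4 states a general editing problem, which Section 5 solves. Sections 6 and 7 treat erasure and attacks. Their proofs are in the appendix.

## 2 An Illustrative Example

The following example shows that fitting a map to the sample cannot work, however the map is chosen.

The inputs are a special point $u$ and the integers in $[2N]$. The outputs are the $N$-element subsets $t\subset[2N]$. Sending $u$ anywhere is free. Sending $x\in[2N]$ to $t$ is free if $x\in t$, and costs one otherwise. The probes are the indicators of single outputs, so $d=1$.

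The distribution is indexed by an unknown $N$-element set $B$. With probability $1/2$ we have $Z=0$ and $X=u$. Otherwise $Z=1$ and $X$ is uniform on $B$. The constant map that sends everything to $B$ has no cost and no leakage.

**Proposition 2.1 (Deterministic edits cannot be learned).** *For every learner that outputs a deterministic edit $T$ from $n$ examples, there is a set $B$ with*

$$
\mathbb E[\operatorname{cost}(T)+2\operatorname{leak}(T)]\ge\frac14-\frac n{2N}.
$$

*Proof.* Let $t=T(u)$ and $a=\Pr(T(X)\ne t\mid Z=1)$. The indicator of $t$ shows that $\operatorname{leak}(T)\ge a/4$. Moreover, $\operatorname{cost}(T)\ge(|B\setminus t|/N-a)/2$. Hence

$$
\operatorname{cost}(T)+2\operatorname{leak}(T)\ge|B\setminus t|/(2N).
$$

Draw $B$ uniformly. Given the sample, each unseen integer lies in $B$ with probability at most $1/2$. Thus $\mathbb E|B\cap t|\le n+N/2$, which proves the claim. ∎

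Since $N$ is arbitrary, no sample size that depends only on $d,\varepsilon,\delta$ is enough.

The empirical problem is nevertheless easy. On any batch of at most $N$ points, we can send every point to one set $t$ that contains the integers of the batch. One might therefore add each new point to the training sample and solve again. With a fixed rule for choosing $t$, this is still a deterministic edit, so it fails: $u$ always goes to the same set, and a probe can name that set. Section 5 shows that redrawing the batch from the training sample for each new point removes the failure, however the solver breaks ties.

## 3 Related Work

Our work relates to concept erasure, to transferable attacks, and to algorithms that make a decision by solving a sampled optimization problem.

**Concept erasure and data repair.** Ravfogel et al. (2020) and Belrose et al. (2023) erase concepts against linear probes, the latter with the smallest affine change. A recent preprint (arXiv:2612.27328) asks how many labels such linear erasers need. Nonlinear erasers include those of Ravfogel et al. (2022), Akbari et al. (2026) and Simai et al. (2026). Feldman et al. (2015) repair data by transporting the groups to a common distribution. Estimating transport maps suffers from the curse of dimensionality (Hütter and Rigollet, 2021). We fix only the probes, compete with all edits, and do not estimate an optimal map.

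**Transferable attacks and robust learning.** Demontis et al. (2019) relate transfer to the alignment of gradients. Bose et al. (2020) define an optimal attack against a class through a zero-sum game on a given distribution. Wang and Farnia (2023) prove norm-based generalization bounds for attacks built from substitute networks. Bhagoji et al. (2019) and Dohmatob (2019) derive the existence of attacks from optimal transport. On the defender's side, Montasser et al. (2019) show that arbitrary perturbation sets destroy uniform convergence even at VC dimension one, and Proposition 2.1 is in the spirit of their construction. We give distribution-free rates for the attacker.

**Solving a sampled problem that contains the query.** Placing the actual input among sampled inputs, and following the optimal solution for the batch, is an established idea. It appears in mechanism design (Hartline et al., 2011), online packing (Kesselheim et al., 2014), Bayesian persuasion (Dughmi and Xu, 2016) and algorithmic transport (Beigi et al., 2025). It is related to one-inclusion prediction (Haussler et al., 1994). The scheme of Dughmi and Xu is closest to ours. It draws a fresh batch from the distribution for each input, and its guarantee averages over that batch. We need a guarantee conditional on one training sample. We obtain it with subsampling and out-of-bag evaluation, which are due to Breiman (1996). Larsen (2023) showed, by a different argument, that bagging is an optimal PAC learner.

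**Optimization under moment constraints.** For finitely many probes, averaging the iterates of the dual method of Agrawal and Devanur (2015) gives a bound with $\log|\mathcal H|$ in place of $d$. For infinite classes this argument needs sequential complexities (Rakhlin et al., 2015), which VC dimension does not control. To select a cost budget, we minimize cost subject to empirical constraints relaxed by a Rademacher tolerance that keeps the population optimum feasible. Lin and Syrgkanis (2026) use this selection rule for treatment perturbations. Their bounds also involve the complexity of the class of perturbations, and ours do not.

## 4 Problem Statement and Preliminaries

An input $W$ has unknown law $P$. Each input $w$ has a known nonempty set $A(w)$ of allowed outputs. An *edit* is a Markov kernel $K$ with $K(w)$ supported on $A(w)$. For a function $f(w,a)$, write

$$
Kf(w)=\int f(w,a)\,K(w,da),\qquad PKf=\mathbb E\,Kf(W).
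$$

We are given a class $\mathcal F$ of *tests* with values in $[-1,1]$, and a bounded *target* function $b:\mathcal F\to\mathbb R$.

**Definition 4.1 (Violation).** The violation of an edit, and its optimal value, are

$$
L(K)=\sup_{f\in\mathcal F}\{PKf-b(f)\},\qquad V^\star=\inf_K L(K).
$$

**Definition 4.2 (Batch problem).** For $\mathbf w=(w_1,\dots,w_m)$, a *plan* $\pi$ assigns to each position $j$ a distribution $\pi_j$ on $A(w_j)$. Let

$$
V(\mathbf w)=\inf_\pi\ \sup_{f\in\mathcal F}\Bigl\{\frac1m\sum_{j=1}^m\int f(w_j,a)\,\pi_j(da)-b(f)\Bigr\}.
$$

A *solver* is any map $\mathbf w\mapsto\pi(\mathbf w)$ that attains this infimum up to $\varepsilon_{\rm opt}$.

We assume that all suprema are measurable and that a measurable solver exists for every $\varepsilon_{\rm opt}>0$. Both hold automatically when inputs and outputs are countable. With independent uniform signs $\sigma_j$, the complexity of the tests is

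$$
R_m(\mathcal F)=\sup_{(w_j,a_j)_{j\le m}}\mathbb E\sup_{f\in\mathcal F}\Bigl|\frac1m\sum_j\sigma_jf(w_j,a_j)\Bigr|.
$$

The outputs $a_j$ are fixed before the signs are drawn, so no class of edits enters this quantity.

We write $P_m$ for an empirical average over $m$ independent draws, and $C$ for universal constants. We use four standard facts. In the first and third, $\mathcal H$ is a $\{0,1\}$-valued class of VC dimension at most $d$, with $d\ge1$.

- **(F1)** For any points $x_j$ and reals $v_j$, we have $\mathbb E\sup_h|\sum_j\sigma_jv_jh(x_j)|\le C\sqrt d\,\|v\|_2$. This is chaining with the VC covering bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).
- **(F2)** If $\xi$ is a function of $m$ independent variables and changing one of them changes $\xi$ by at most $2/m$, then $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le e^{t^2/(2m)}$ for all real $t$ (McDiarmid, 1989).
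- **(F3)** Let $m\ge d$, $D=d\log(em/d)$ and $s\ge0$. With probability at least $1-e^{-s}$, both $\sup_h(Ph-2P_mh)$ and $\sup_h(P_mh-2Ph)$ are at most $C_0(D+s)/m$, for a universal $C_0$ (Boucheron et al., 2005, Theorem 5.1).
- **(F4)** For $\varepsilon,\delta$ below a universal constant, learning a distribution on $k\ge2$ points to total variation $\varepsilon$ with probability $1-\delta$ requires $\Omega((k+\log(1/\delta))/\varepsilon^2)$ samples (see Canonne, 2020).

All lower bounds below are for $\varepsilon,\delta$ below a universal constant.

## 5 Learning an Edit via Subsampling

Let $W_1,\dots,W_n$ be independent draws from $P$, with $n=2m-1$. A *template* $S$ consists of a position $j\in[m]$, left empty, and an assignment of distinct indices from $[n]$ to the other $m-1$ positions. Let $O(S)$ be the set of $m$ unused indices. Let $\mathbf W_S[w]$ be the batch with $w$ in the empty position and the indicated training points elsewhere.

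**The subsampling edit.** Define

$$
K_S(w)=\pi_j(\mathbf W_S[w]),\qquad \widehat K=\operatorname{avg}_S K_S,
$$

where $\operatorname{avg}_S$ is the uniform average over templates. Applying $\widehat K$ to an input takes one random template and one call to the solver.

Write $\operatorname{avg}_I$ for the uniform average over ordered $m$-tuples $I$ of distinct indices, and $\mathbf W_I$ for the corresponding batch.

**Lemma 5.1 (Out-of-bag identity).** *For every sample and every $f\in\mathcal F$,*

$$
\operatorname{avg}_S\frac1m\sum_{i\in O(S)}K_Sf(W_i)
=\operatorname{avg}_I\frac1m\sum_{j=1}^m\int f(W_{I_j},a)\,\pi_j(\mathbf W_I)(da).
$$

*In particular, the left side is at most $b(f)+\operatorname{avg}_IV(\mathbf W_I)+\varepsilon_{\rm opt}$.*

*Proof.* Filling the empty position $j$ of $S$ with an index $i\in O(S)$ gives a tuple $I$. This is a bijection between the pairs $(S,i)$ and the pairs $(I,j)$. Under it, $W_i=W_{I_j}$ and $K_S(W_i)=\pi_j(\mathbf W_I)$. Both sides are therefore the uniform average of the same terms. The bound follows from the definition of a solver. ∎

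The next lemma is the only form of uniform convergence needed for the main theorem. It concerns a single edit.

**Lemma 5.2 (Deviation of a fixed edit).** *Fix an edit $K$. Let $\Delta$ be either $\sup_f(P-P_m)Kf$ or $\sup_f(P_m-P)Kf$. Then $\mathbb E\Delta\le2R_m(\mathcal F)$, and*

$$
\mathbb Ee^{t(\Delta-2R_m(\mathcal F))}\le e^{t^2/(2m)}\qquad(t\ge0).
$$

*Proof.* Draw outputs $a_j\sim K(W_j)$ independently, so that $Kf(W_j)=\mathbb E[f(W_j,a_j)\mid W_j]$. Symmetrization and Jensen's inequality give

$$
\mathbb E\Delta\le2\,\mathbb E\sup_f\Bigl|\frac1m\sum_j\sigma_jKf(W_j)\Bigr|
\le2\,\mathbb E\sup_f\Bigl|\frac1m\sum_j\sigma_jf(W_j,a_j)\Bigr|\le2R_m(\mathcal F).
$$

The second claim follows from (F2). ∎

**Theorem 5.3 (Generalization of the subsampling edit).** *Let $r\ge2R_m(\mathcal F)+\sqrt{2\log(2/\delta)/m}$. For every solver, with probability at least $1-\delta$,*

$$
L(\widehat K)\le V^\star+2r+\varepsilon_{\rm opt}. \tag{2}
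$$

*Moreover, with probability at least $1-\delta$,*

$$
|V(W_1,\dots,W_m)-V^\star|\le r. \tag{3}
$$

*Proof.* Write $R=R_m(\mathcal F)$ and

$$
\Delta_S=\sup_f\Bigl\{PK_Sf-\frac1m\sum_{i\in O(S)}K_Sf(W_i)\Bigr\}.
$$

Since $P\widehat Kf=\operatorname{avg}_SPK_Sf$, Lemma 5.1 gives, for every sample,

$$
L(\widehat K)\le\operatorname{avg}_S\Delta_S+\operatorname{avg}_IV(\mathbf W_I)+\varepsilon_{\rm opt}. \tag{4}
$$

We bound the two averages in turn.

Fix $S$ and condition on the training points it uses. Then $K_S$ is a fixed edit, and the points indexed by $O(S)$ are $m$ independent draws from $P$. Hence Lemma 5.2 applies to $\Delta_S$.

Next fix $I$. Every edit $K$ defines a plan $\pi_j=K(W_{I_j})$, so Lemma 5.2 gives $\mathbb EV(\mathbf W_I)\le L(K)+2R$. Taking the infimum over $K$,

$$
\mathbb EV(\mathbf W_I)\le V^\star+2R. \tag{5}
$$

If one point of a batch changes, we can keep the rest of a plan and give the new point any allowed output. Thus $V$ changes by at most $2/m$, and (F2) applies.

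Consequently, each of the variables $\xi=\Delta_S-2R$ and $\xi=V(\mathbf W_I)-V^\star-2R$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2/(2m)}$ for $t\ge0$. By convexity of the exponential, any average of such variables satisfies the same bound, whatever their dependence. Chernoff's inequality now shows that each of the events

$$
\operatorname{avg}_S\Delta_S>r,\qquad \operatorname{avg}_IV(\mathbf W_I)>V^\star+r
$$

has probability at most $\delta/2$. With (4), this proves (2).

For (3), take expectations in (4), use $V^\star\le L(\widehat K)$, and let $\varepsilon_{\rm opt}\to0$. This gives $V^\star\le\mathbb EV(\mathbf W_I)+2R$. Together with (5) and (F2), it proves (3). ∎

The theorem asks nothing of the solver beyond approximate optimality. Its output may change arbitrarily when one point of the batch changes.

### 5.1 Selecting the cheapest feasible edit

Let $c(w,a)\in[0,1]$ be a cost. Suppose that some edit has $L(K)\le0$, and let $\kappa=\inf\{PKc:L(K)\le0\}$. We add $c$ to the tests, with a budget $B\in[0,1]$ as its target. Denote the resulting population and batch values by $V_B^\star$ and $V_B(\mathbf w)$.

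The learner does not know $\kappa$. It draws a separate batch $\mathbf W'$ of size $m$ and sets

$$
\widehat B=\min\{B\in[0,1]:V_B(\mathbf W')\le r\},
$$

with $\widehat B=1$ if the set is empty. It then runs the subsampling edit with budget $\widehat B$.

**Corollary 5.4 (Minimum-cost edit).** *Let $r\ge2R_m(\mathcal F\cup\{c\})+\sqrt{2\log(2/\delta)/m}$ and $\varepsilon_{\rm opt}\le r$. With probability at least $1-3\delta$,*

$$
L(\widehat K)\le6r,\qquad P\widehat Kc\le\kappa+6r.
$$

*Proof.* Both $V_B^\star$ and $V_B(\mathbf w)$ are continuous and nonincreasing in $B$, and $V_\kappa^\star\le0$. By (3), with probability $1-\delta$ we have $V_\kappa(\mathbf W')\le r$. On this event $\widehat B\le\kappa$ and $V_{\widehat B}(\mathbf W')\le r$.

Let $B_0=\min\{B\in[0,1]:V_B^\star\le3r\}$. If $B_0>0$, then $V_{B_0}^\star=3r$, and (3) gives $V_{B_0}(\mathbf W')\ge2r$ with probability $1-\delta$. On both events $\widehat B\ge B_0$, which also holds trivially when $B_0=0$. Therefore $V^\star_{\widehat B}\le3r$.

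Applying (2) conditionally on $\mathbf W'$ gives $\max\{L(\widehat K),P\widehat Kc-\widehat B\}\le6r$. ∎

## 6 The Sample Complexity of Concept Erasure

We return to the setting of the introduction. The input is $W=(X,Z)$ and all outputs are allowed. A constant edit has no leakage, so $\kappa(\tau)$ is well defined.

**Theorem 6.1 (Optimal rate for erasure).** *Let $\mathcal H$ have VC dimension at most $d$, with $d\ge1$.*

1. *For every cost and every $\tau\ge0$, there is a learner that achieves (1) for every distribution with $O((d+\log(1/\delta))/\varepsilon^2)$ examples.*
2. *Suppose the VC dimension equals $d\ge3$, inputs and outputs lie in the same space, $c(x,x')=\mathbf 1\{x'\ne x\}$ and $\tau=0$. Then $\Omega((d+\log(1/\delta))/\varepsilon^2)$ examples are necessary, even if $Z$ is a known function of $X$.*

Thus minimum-cost erasure is learnable for all costs exactly when the probes have finite VC dimension.

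In many applications $Z$ is unavailable when the edit is applied. We call an edit *blind* if it depends only on $X$.

**Theorem 6.2 (Blind erasure).** *Suppose $Z=g(X)$ for an unknown $g$ in a known binary class $\mathcal G$ of VC dimension $k$.*

1. *A blind edit satisfying (1) can be learned from $O((k+\log(1/\delta))/\varepsilon)$ labeled and $O((d+\log(1/\delta))/\varepsilon^2)$ unlabeled examples.*
2. *If $k\ge5$, there are a cost and a single probe for which $\Omega(k/\varepsilon)$ labeled examples are necessary at $\tau=0$, even if the law of $X$ is known.*

The number of labels therefore does not depend on the strength of the probes. Letting $k$ grow in the second part shows that blind erasure cannot be learned without an assumption on the concept.

The obstruction to deterministic edits in Section 2 came from the atom $u$. Without atoms, randomization can be removed.

**Proposition 6.3 (Deterministic edits for atomless data).** *Suppose the input and output spaces are standard Borel and $P$ has no atoms. From any edit $K$ and $m$ further examples, one can construct a deterministic edit $T$ with*

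$$
\mathbb E\bigl[|\operatorname{cost}(T)-\operatorname{cost}(K)|+|\operatorname{leak}(T)-\operatorname{leak}(K)|\bigr]\le C\sqrt{d/m}.
$$

## 7 The Sample Complexity of Transferable Attacks

Now let $W=(X,Y)$ with $Y\in\{0,1\}$, and let $\mathcal H$ be a class of classifiers of VC dimension $d\ge1$. An *attack* is an edit whose output $X'$ lies in a given perturbation set $U(X)\ni X$. Define

$$
\operatorname{err}(h)=\Pr(h(X)\ne Y),\qquad \operatorname{acc}_K(h)=\Pr(h(X')=Y).
$$

For $\lambda\ge0$, let

$$
v_\lambda=\inf_K\sup_{h\in\mathcal H}\{\operatorname{acc}_K(h)-\lambda\operatorname{err}(h)\}.
$$

At $\lambda=0$ this is the game of Bose et al. (2020) with the zero-one loss. A positive $\lambda$ focuses the attack on classifiers that are accurate on clean data.

**Theorem 7.1 (Learning an optimal attack).** *For all perturbation sets and every $\lambda\ge0$, there is a learner that uses $O((d+\log(1/\delta))/\varepsilon^2)$ examples and, with probability $1-\delta$, returns an attack with*

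$$
\operatorname{acc}_{\widehat K}(h)\le\lambda\operatorname{err}(h)+v_\lambda+(1+\lambda)\varepsilon\qquad\text{for all }h\in\mathcal H.
$$

*For $\lambda=0$ and every class with $d\ge3$, there are perturbation sets for which this many examples are necessary.*

The guarantee covers targets that are trained on the attacker's own sample, or chosen after the attack is published.

A faster rate is available when $\beta=\max\{v_1,0\}$ is small. For example, suppose the labels are balanced and $U(x)$ is a Euclidean ball of radius $\rho$. Suppose also that the two class-conditional laws have a coupling whose distance exceeds $\rho$ with probability at most $p$. Swapping the coupled points whenever this is allowed gives $\operatorname{acc}_K(h)\le\operatorname{err}(h)+p$ for every $h$, so $\beta\le p$. The attacker below does not need to know or estimate this coupling.

**Theorem 7.2 (Fast rate).**

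1. *There is a learner that uses $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples and, with probability $1-\delta$, returns an attack with*
$$
\operatorname{acc}_{\widehat K}(h)\le16\operatorname{err}(h)+4\beta+\varepsilon\qquad\text{for all }h\in\mathcal H.
$$
2. *For every $d$ and $\varepsilon$, there are a class of VC dimension $d$, perturbation sets, and a family of realizable distributions with $\beta=0$, such that the following holds. Ensuring with probability $2/3$ that $\operatorname{acc}_{\widehat K}(h)\le\varepsilon$ for all $h\in\mathcal H$ with $\operatorname{err}(h)=0$ requires $\Omega(d\log(1/\varepsilon)/\varepsilon)$ examples.*

Realizable classification needs only $\Theta(d/\varepsilon)$ examples (Hanneke, 2016). The attacker pays an extra logarithm because the target can place its mistakes wherever the sample left a gap.

## Appendix: Proofs of Main Results

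### A Proofs of Results in Section 6

#### A.1 Proof of Theorem 6.1

**Upper bound.** Let $r=C\sqrt{(d+\log(2/\delta))/m}$ with $C$ large. Let $\hat p$ be the mean of $Z$ over $m$ separate examples. By Hoeffding's inequality, $|\hat p-\mathbb EZ|\le r$ with probability $1-\delta$. Condition on such a value of $\hat p$.

Use the tests $\pm h(x')(z-\hat p)$ for $h\in\mathcal H$, each with target $\tau+r$. By (F1), these tests together with $c$ have complexity at most $C\sqrt{d/m}$, so $r$ is admissible in Corollary 5.4. For every edit and every probe,

$$
\bigl|\mathbb E[h(X')(Z-\hat p)]-\operatorname{Cov}(h(X'),Z)\bigr|\le r.
$$

Hence $\operatorname{leak}(K)\le\tau$ implies $L(K)\le0$. Conversely, every edit has $\operatorname{leak}(K)\le\tau+2r+L(K)$. Corollary 5.4 gives

$$
\operatorname{cost}(\widehat K)\le\kappa(\tau)+6r,\qquad\operatorname{leak}(\widehat K)\le\tau+8r.
$$

The procedure uses fewer than $4m$ examples and fails with probability at most $4\delta$. Rescale $\delta$ and choose $m$ so that $8r\le\varepsilon$.

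**Lower bound.** Let $\mathcal H$ shatter $\{u,x_1,\dots,x_{d-1}\}$, and let $Q$ be any distribution on the points $x_i$. With probability $1/3$, let $Z=0$ and $X=u$. Otherwise let $Z=1$ and $X\sim Q$. Replacing $u$ by a draw from $Q$ shows that $\kappa(0)\le1/3$.

Suppose an edit satisfies (1). Let $Q_z$ be the law of $X'$ given $Z=z$, let $t=\Pr(X'\ne X\mid Z=1)$, and write $\|\nu\|_{\mathcal H}=\sup_h|\nu h|$. Since $\operatorname{Cov}(h(X'),Z)=\frac29(Q_1h-Q_0h)$,

$$
\|Q_0-Q\|_{\mathcal H}\le\|Q_0-Q_1\|_{\mathcal H}+\|Q_1-Q\|_{\mathcal H}\le\tfrac92\varepsilon+t.
$$

Some probe equals one at $u$ and zero at every $x_i$, so $Q_0\{u\}\le\frac92\varepsilon+t$. Therefore

$$
\tfrac13+\varepsilon\ge\operatorname{cost}=\tfrac13(1-Q_0\{u\})+\tfrac23t\ge\tfrac13+\tfrac13t-\tfrac32\varepsilon.
$$

It follows that $t\le\frac{15}2\varepsilon$ and $\|Q_0-Q\|_{\mathcal H}\le12\varepsilon$.

The law $Q_0$ is determined by the edit alone. Let $\widehat Q$ be a distribution on the $x_i$ that is closest to $Q_0$ in $\|\cdot\|_{\mathcal H}$. By shattering, the total variation distance between $\widehat Q$ and $Q$ equals $\|\widehat Q-Q\|_{\mathcal H}$, which is at most $24\varepsilon$. Each example can be simulated from one draw of $Q$, so (F4) applies. ∎

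#### A.2 Proof of Theorem 6.2

**Upper bound.** Hanneke (2016) gives a learner that uses $O((k+\log(1/\delta))/\varepsilon)$ labeled examples and, with probability $1-\delta/2$, returns $\hat g$ with $\Pr(\hat g(X)\ne Z)\le\varepsilon/4$. For every edit and every probe,

$$
\bigl|\operatorname{Cov}(h(X'),Z-\hat g(X))\bigr|\le\mathbb E|Z-\hat g(X)|\le\varepsilon/4.
$$

Apply Theorem 6.1 to the concept $\hat g(X)$, with level $\tau+\varepsilon/4$, accuracy $\varepsilon/2$ and confidence $1-\delta/2$. This needs no further labels, and the resulting edit is blind.

Since $Z=g(X)$, every edit can be written as a blind one. Every edit with leakage at most $\tau$ for $Z$ is therefore feasible in the problem for $\hat g(X)$. Hence the learned edit has cost at most $\kappa(\tau)+\varepsilon/2$. Its leakage for $Z$ is at most $\tau+\varepsilon$.

**Lower bound.** Let $N=\lfloor(k-3)/2\rfloor$ and $\gamma=24\varepsilon\le1/4$. From a set shattered by $\mathcal G$, take points $v,a_0,a_1$ and $N$ pairs of further points. Assign masses and concept values as follows.

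| Point | Mass | $Z$ |
|---|---|---|
| $v$ | $\gamma$ | $1$ |
| $a_1$ | $1/2-2\gamma$ | $1$ |
| $a_0$ | $1/2-\gamma$ | $0$ |
| each member of a pair | $\gamma/N$ | $0$ for one member, $1$ for the other |

The member with $Z=0$ is chosen uniformly and independently in each pair. The law of $X$ does not depend on these choices, and $\mathbb EZ=1/2$.

The only probe is the indicator of $v$. Moving $v$, $a_0$ or $a_1$ costs one, and everything else is free. Sending the $Z=0$ member of each pair to $v$ shows that $\kappa(0)=0$.

For a blind edit, let $q_{i,z}$ be the probability that the member of pair $i$ with $Z=z$ is sent to $v$. Put $G=N^{-1}\sum_i(q_{i,0}-q_{i,1})\in[-1,1]$. Then

$$
2\operatorname{Cov}(\mathbf 1\{X'=v\},Z)=\mathbb E[\mathbf 1\{X'=v\}(2Z-1)]\ge\gamma-\operatorname{cost}-\gamma G.
$$

Thus (1) forces $G\ge1-3\varepsilon/\gamma=7/8$.

Given the data, a pair with no labeled example contributes zero to $G$ in expectation. With $\ell$ labeled examples, the expected number of other pairs is at most $2\gamma\ell$. Hence $\mathbb EG\le2\gamma\ell/N$, and Markov's inequality for $1+G$ gives

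$$
\Pr(G\ge7/8)\le\tfrac8{15}(1+2\gamma\ell/N).
$$

Success with probability $2/3$ therefore requires $\ell\ge N/(192\varepsilon)$. ∎

#### A.3 Proof of Proposition 6.3

Write $K(w)$ as the law of $t(w,\zeta)$, where $t$ is measurable and $\zeta$ is uniform on $[0,1]$. Embed the input space measurably and injectively in $\mathbb R$. The $m$ examples cut it into $m+1$ cells. Since $P$ has no atoms, the cell probabilities $p_j$ are uniform spacings, and $\mathbb E\sum_jp_j^2=2/(m+2)$.

Draw one independent seed $\zeta_j$ for each cell, and set $T(w)=t(w,\zeta_j)$ on cell $j$. Let $f$ range over $c$ and the functions $h(x')(z-\mathbb EZ)$. Condition on the cells, and draw $W_j'$ independently from $P$ conditioned on cell $j$. Then

$$
PTf=\sum_jp_j\,\mathbb E\bigl[f(W_j',t(W_j',\zeta_j))\mid\zeta_j\bigr]
$$

is a sum of independent terms with total mean $PKf$. Symmetrization, Jensen's inequality and (F1) bound the conditional expectation of $\sup_f|PTf-PKf|$ by $C\sqrt d\,\|p\|_2$. Averaging over the cells proves the claim. ∎

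### B Proofs of Results in Section 7

#### B.1 Proof of Theorem 7.1

Apply Theorem 5.3 with zero targets and the tests

$$
\frac{\mathbf 1\{h(x')=y\}-\lambda\mathbf 1\{h(x)\ne y\}}{1+\lambda},\qquad h\in\mathcal H.
$$

Each of the two indicator classes has VC dimension at most $d$, so $R_m\le C\sqrt{d/m}$ by (F1). Multiplying (2) by $1+\lambda$ proves the upper bound.

For the lower bound, let $\mathcal H$ shatter $\{u,x_1,\dots,x_{d-1}\}$. Let $U(u)$ be this set, and let $U(x)=\{x\}$ otherwise. With probability $1/2$ take $(X,Y)=(u,0)$. Otherwise take $Y=1$ and $X\sim Q$, where $Q$ is supported on the $x_i$.

If an attack sends $(u,0)$ to the law $Q_0$, then

$$
\sup_h\operatorname{acc}_K(h)=\tfrac12+\tfrac12\operatorname{TV}(Q_0,Q).
$$

Hence $v_0=1/2$, and an $\varepsilon$-optimal attack estimates $Q$ to total variation $2\varepsilon$. Apply (F4). ∎

#### B.2 Proof of Theorem 7.2

**Upper bound.** Let $m\ge d$, $D=d\log(em/d)$ and $\gamma=C_0(D+2\log(6/\delta))/m$. Compute empirical errors $\widehat{\operatorname{err}}(h)$ on $m$ separate examples. By (F3), with probability $1-\delta/3$, every $h$ satisfies

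$$
\operatorname{err}(h)\le2\,\widehat{\operatorname{err}}(h)+\gamma,\qquad
\widehat{\operatorname{err}}(h)\le2\operatorname{err}(h)+\gamma. \tag{6}
$$

Condition on such a sample. Run the subsampling edit with tests $f_h=\mathbf 1\{h(x')=y\}$, targets $b(f_h)=4\,\widehat{\operatorname{err}}(h)$, and $\varepsilon_{\rm opt}=\gamma$.

We first prove a relative form of Lemma 5.2. For a fixed edit $K$, let $\Gamma$ be either

$$
\sup_h(PKf_h-2P_mKf_h)\qquad\text{or}\qquad\sup_h(P_mKf_h-2PKf_h).
$$

Let $\widetilde\Gamma$ be the same supremum with $Kf_h(W_j)$ replaced by $f_h(W_j,a_j)$, where $a_j\sim K(W_j)$. Then $\Gamma\le\mathbb E[\widetilde\Gamma\mid W_1,\dots,W_m]$. By (F3), $\Pr(m\widetilde\Gamma/C_0-D>s)\le e^{-s}$ for all $s\ge0$. Integrating this tail and applying Jensen's inequality,

$$
\mathbb E\exp\bigl(\tfrac12(m\Gamma/C_0-D)\bigr)\le2.
$$

The same bound holds for any average of such variables. By Markov's inequality, such an average is at most $\gamma$ with probability $1-\delta/3$.

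Choose an attack $K^\circ$ with $\operatorname{acc}_{K^\circ}(h)\le\operatorname{err}(h)+\beta+\gamma$ for all $h$. Using it as a plan on $\mathbf W_I$, we get from (6) that

$$
V(\mathbf W_I)\le\Gamma_I+\sup_h\{2\operatorname{acc}_{K^\circ}(h)-4\,\widehat{\operatorname{err}}(h)\}\le\Gamma_I+2\beta+4\gamma.
$$

Here $\Gamma_I$ is the second form of $\Gamma$, for $K^\circ$ on the points of $I$. Let $\Gamma_S$ be the first form, for $K_S$ on the points of $O(S)$. The exponential bound applies to $\Gamma_S$ after conditioning on the points used by $S$.

With probability $1-2\delta/3$, both $\operatorname{avg}_I\Gamma_I$ and $\operatorname{avg}_S\Gamma_S$ are at most $\gamma$. Lemma 5.1 and (6) then give, for every $h$,

$$
\begin{aligned}
\operatorname{acc}_{\widehat K}(h)
&\le\operatorname{avg}_S\Gamma_S+2\bigl(b(f_h)+\operatorname{avg}_IV(\mathbf W_I)+\gamma\bigr)\\
&\le\gamma+2\bigl(8\operatorname{err}(h)+4\gamma+2\beta+5\gamma+\gamma\bigr)\\
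&=16\operatorname{err}(h)+4\beta+21\gamma.
\end{aligned}
$$

The stated sample size makes $21\gamma\le\varepsilon$.

**Lower bound.** Let $N=\lfloor d/(5\varepsilon)\rfloor$. The domain consists of $N$ groups $\{u_i,v_i^0,v_i^1\}$, and $U(x)$ is the group of $x$. Let $h^\star$ be zero on each $u_i$ and one elsewhere. Let $\mathcal H$ contain the classifiers that differ from $h^\star$ at no more than $d$ points. Its VC dimension is $d$.

Draw $s\in\{0,1\}^N$ uniformly. Put mass $1/(2N)$ on each $u_i$ and each $v_i^{s_i}$, with labels given by $h^\star$. Swapping $u_i$ with $v_i^{s_i}$ gives $\operatorname{acc}_K(h)=\operatorname{err}(h)$ for all $h$, so $\beta=0$.

Suppose $n\le N\log(N/(100d))$. Call group $i$ *missed* if the sample does not contain $v_i^{s_i}$, and let $M$ count the missed groups. Then

$$
\mathbb EM=N\Bigl(1-\frac1{2N}\Bigr)^n\ge Ne^{-n/N}\ge100d.
$$

The indicators of being missed have nonpositive covariances, so $\operatorname{Var}M\le\mathbb EM$. By Chebyshev's inequality, $M\ge50d$ with probability at least $0.96$.

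Call a missed group *bad* if the learned attack sends $(u_i,0)$ to $v_i^{s_i}$ with probability at most $1/2$. Given the sample and the learned attack, the bits $s_i$ of the missed groups are independent and uniform. Each missed group is therefore bad independently, with probability at least $1/2$. A second application of Chebyshev's inequality shows that, with overall probability above $0.9$, there are at least $d$ bad groups.

On this event, let $h$ differ from $h^\star$ exactly at the points $v_i^{1-s_i}$ of $d$ bad groups. These points have no mass, so $\operatorname{err}(h)=0$. In each of these groups, $h$ classifies the attacked version of $u_i$ correctly unless it is $v_i^{s_i}$. Hence

$$
\operatorname{acc}_{\widehat K}(h)\ge d\cdot\frac1{2N}\cdot\frac12>\varepsilon.
$$

Some fixed $s$ therefore makes the learner fail with probability above $0.9$. Finally, $N\log(N/(100d))=\Omega(d\log(1/\varepsilon)/\varepsilon)$. ∎
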